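# A Short Proof of Asymptotic Normality for Minimum Distance Estimation of the Generalized Pareto Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulin and Haufs (2025) fit a generalized Pareto distribution by minimizing the $L_2$-distance to the empirical survival function, and show that the estimator is asymptotically normal with an explicit covariance matrix. We give an elementary proof of their theorem. A change of variables reduces both matrices in the sandwich formula to one exponential integral. The same calculation, combined with Fatou's lemma, supplies all the smoothness needed for the limit theorem. The proof uses no integrable envelopes, second derivatives, general $Z$-estimation theory or computer algebra. It also corrects a misprint in the variance function and extends the range of the shape parameter from $(0,1)$ to $(-2,1)$.

**Keywords.** Generalized Pareto distribution, Minimum distance estimation, Asymptotic normality

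## 1. Introduction

Excesses over a high threshold are commonly modeled by a generalized Pareto distribution (GPD), following Balkema and de Haan (1974) and Pickands (1975). For the EVA 2025 data challenge, Boulin and Haufs (2025) fitted this model with an $L_2$ minimum distance estimator (MDE). Their main result, Theorem 3, gives the normal limits of the estimator and of the fitted survival function, with all variances in closed form.

Their proof first constructs integrable envelopes in order to differentiate the distance. It then invokes a general limit theorem for $Z$-estimators, whose conditions are checked through second derivatives of the estimating function and Meijer $G$-functions. The covariance integrals are evaluated in Mathematica. We know of no other proof of the full statement.

Our contribution is to let a single calculation yield both the covariance and the regularity. On the exponential scale, the gradient of the GPD survival function takes a simple form, and both matrices in the sandwich formula can be read off from one elementary integral. In particular, the $L_2$-norm of the gradient is visibly continuous in the parameter. This already makes the model continuously differentiable in $L_2$. Asymptotic normality then follows from the Cauchy–Schwarz inequality and the central limit theorem in $\mathbb R^2$.

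The general ideas involved are classical. The consistency argument goes back to Wolfowitz (1957). Linearizing a minimum distance problem in a normed space is the method of Bolthausen (1977), Pollard (1980) and Millar (1984), where smoothness of the model is a hypothesis. To deduce smoothness from the continuity of a norm, we borrow the device used for root densities by Hájek (1972). It rests on a lemma of Riesz; see van der Vaart (1998, Proposition 2.29 and Lemma 7.6). Friederichs and Thorarinsdottir (2012) used a quantile substitution to evaluate the continuous ranked probability score of the GPD, which is the distance below for a sample of size one. We prove what we need from each of these sources.

Apart from Boulin and Haufs (2025), the nearest result is Proposition 2 of Yuen and Stoev (2014). It gives the sandwich formula in integral form for exact minimizers in general families. It requires integrable envelopes for the first and second derivatives, and it does not evaluate the integrals for the GPD.

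Section 2 states the results, Section 3 applies the argument to light and bounded tails, and Section 4 concludes. Appendix A contains the proofs. Appendix B multiplies out the resulting $2\times2$ matrices.

## 2. Methods

For $\theta=(\gamma,\sigma)\in H:=(0,1)\times(0,\infty)$ and $x\ge0$, let $S_\theta(x)=(1+\gamma x/\sigma)^{-1/\gamma}$. Its gradient with respect to $\theta$ is
$$
\dot S_\theta(x)=\frac{S_\theta(x)}{\gamma^2(\sigma+\gamma x)}\begin{pmatrix}y-\gamma x\\ \gamma^2x/\sigma\end{pmatrix},\qquad y=y(x):=(\sigma+\gamma x)\log\Big(1+\frac{\gamma x}{\sigma}\Big).\tag{1}
$$
For scalar or vector-valued functions on $(0,\infty)$, write $\langle f,g\rangle=\int_0^\infty fg^\top\,\mathrm dx$ and $\|f\|^2=\int_0^\infty|f|^2\,\mathrm dx$. Throughout,
$$
p=2-\gamma,\qquad q=3-\gamma,\qquad r=3-2\gamma .
$$

### 2.1. From one integral to differentiability

For a random variable $Z$ with survival function $S_\theta$, put
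$$
U_\theta=\langle\dot S_\theta,\dot S_\theta\rangle,\qquad V_\theta=\operatorname{Cov}\Big(\int_0^Z\dot S_\theta(x)\,\mathrm dx\Big).
$$

**Lemma 1 (Moment matrices).** *Let $D=\operatorname{diag}(\sigma,1)$ and*
$$
M(\alpha,\beta)=\frac1{\alpha^3\beta^2}\begin{pmatrix}2(\alpha+2\beta)&\alpha(\alpha+2\beta)\\ \alpha(\alpha+2\beta)&2\alpha^2\beta\end{pmatrix}.
$$
*Then, for $\theta\in H$,*
$$
U_\theta=\frac{D\,M(p,2)\,D}{\sigma(2+\gamma)},\qquad V_\theta=D\Big[\frac{M(r,p)}2-\frac{M(r,q)}6-\frac{M(2p,p)}4\Big]D .
$$
*In particular, $U_\theta$ is invertible and continuous in $\theta$.*

**Lemma 2 (Differentiability in $L_2$).** *For $\theta\in H$ and $h\to0$,*
$$
\|\dot S_{\theta+h}-\dot S_\theta\|\to0,\qquad \|S_{\theta+h}-S_\theta-h^\top\dot S_\theta\|=o(|h|).
$$

### 2.2. Minimum Distance Estimation

**Condition 1.** The observations $Z_1,Z_2,\dots$ are iid with survival function $S_0:=S_{\theta_0}$, and $\theta_0$ is an interior point of a compact set $\Theta\subset H$.

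Boulin and Haufs also assume that $\Theta$ is convex, which we do not need. Define
$$
\hat S_k(x)=\frac1k\sum_{j=1}^k\mathbf 1(Z_j>x),\qquad J_k(\theta)=\|S_\theta-\hat S_k\|^2,\qquad \Psi_k(\theta)=\langle\dot S_\theta,S_\theta-\hat S_k\rangle .
$$
Estimators take values in $\Theta$, and an MDE is a minimizer of $J_k$ over $\Theta$. The next lemma shows that $\Psi_k$ is exactly the estimating function of Boulin and Haufs.

**Lemma 3 (Estimating function).** *On $H$, we have $\Psi_k=\frac12\nabla J_k$. Moreover, $\Psi_k(\theta)=\frac1k\sum_{j=1}^k\psi(Z_j,\theta)$, where $\psi=(\psi_\gamma,\psi_\sigma)^\top$ and*
$$
\begin{aligned}
\psi_\gamma(z,\theta)&=\frac{\sigma}{2p^2}+\frac{S_\theta(z)\{\gamma^2\sigma+\gamma(2\gamma-1)z+(1-\gamma)y(z)\}-\gamma^2\sigma}{\gamma^2(1-\gamma)^2},\\
\psi_\sigma(z,\theta)&=\frac1{2p}+\frac{(\sigma+z)S_\theta(z)-\sigma}{(1-\gamma)\sigma}.
\end{aligned}
$$

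We can now state their Theorems 2 and 3.

**Theorem 4 (Consistency).** *Under Condition 1, suppose that $J_k(\hat\theta_k)\le J_k(\theta_0)+o_{\mathbb P}(1)$. Then $\hat\theta_k\to\theta_0$ and $S_{\hat\theta_k}(x)\to S_0(x)$ in probability, for every $x\ge0$.*

**Theorem 5 (Asymptotic Distribution).** *Under Condition 1, suppose that $\hat\theta_k\to\theta_0$ in probability and $\Psi_k(\hat\theta_k)=o_{\mathbb P}(k^{-1/2})$. Put $\Sigma_\theta=U_\theta^{-1}V_\theta U_\theta^{-1}$.*

*(a) As $k\to\infty$,*
$$
\sqrt k(\hat\theta_k-\theta_0)\xrightarrow{\ \mathcal D\ }\xi\sim\mathcal N_2(0,\Sigma_{\theta_0}).
$$

*(b) Jointly for any finitely many $x\ge0$,*
$$
\sqrt k\big(S_{\hat\theta_k}(x)-S_0(x)\big)\xrightarrow{\ \mathcal D\ }\mathbb G(x):=\dot S_0(x)^\top\xi .
$$
*The process $\mathbb G$ is centered Gaussian with covariance kernel $\dot S_0(x)^\top\Sigma_{\theta_0}\dot S_0(x')$.*

*(c) With $\Lambda=\operatorname{diag}\big(p^2/(6-\gamma),\,-\sigma\big)$,*
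$$
\Sigma_\theta=\frac4{3q^2r^3}\,\Lambda\begin{pmatrix}R_{11}&R_{12}\\R_{12}&R_{22}\end{pmatrix}\Lambda,\tag{2}
$$
*and the variance function $\varsigma^2_\theta(x)=\dot S_\theta(x)^\top\Sigma_\theta\dot S_\theta(x)$ equals*
$$
\varsigma_\theta^2(x)=\frac{4S_\theta(x)^2\Big[4\gamma^2(2+\gamma)^2Cx^2+p^2y\big\{p^2R_{11}y-4\gamma(2+\gamma)Bx\big\}\Big]}{3q^2r^3(6-\gamma)^2\gamma^4(\sigma+\gamma x)^2},\tag{3}
$$
*where*
$$
\begin{aligned}
R_{11}&=639-452\gamma+683\gamma^2-486\gamma^3+116\gamma^4-8\gamma^5,\\
R_{12}&=387-778\gamma+791\gamma^2-414\gamma^3+100\gamma^4-8\gamma^5,\\
R_{22}&=423-944\gamma+843\gamma^2-374\gamma^3+84\gamma^4-8\gamma^5,\\
B&=639-830\gamma+446\gamma^2-124\gamma^3+16\gamma^4,\\
C&=639-1208\gamma+857\gamma^2-266\gamma^3+30\gamma^4 .
\end{aligned}
$$

Every MDE satisfies the hypotheses of Theorem 5. Indeed, it is consistent by Theorem 4. With probability tending to one it is therefore an interior point of $\Theta$, and then it is a zero of $\Psi_k$ by Lemma 3.

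**Remark 1 (On the printed variance formula).** The matrix (2) agrees with that of Boulin and Haufs. In their formula for $\varsigma_\theta^2$, the term $+p^2y$ is misplaced, so that the square bracket in (3) reads
$$
4\gamma^2(2+\gamma)^2(C+\gamma^2p^2y)\,x^2\,\big\{p^2R_{11}y-4\gamma(2+\gamma)Bx\big\}.
$$
This must be a misprint. At $\gamma=1/2$ we have $R_{11}=530$, $B=321$ and $y\sim x/2$ as $x\downarrow0$, so the expression is negative for small $x>0$. Formula (3) contains the same polynomials and is the one implied by their covariance matrix.

## 3. Application to Light and Bounded Tails

The proofs in Appendix A make little use of the sign of $\gamma$. For arbitrary $\gamma$, the GPD survival function is
$$
S_\theta(x)=\exp\Big(-\int_0^x\frac{\mathrm ds}{\sigma+\gamma s}\Big)\qquad\text{if }\sigma+\gamma x>0,
$$
and it is smooth in $(\theta,x)$ on this set. Elsewhere, put $S_\theta(x)=0$ and $\dot S_\theta(x)=0$.

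**Corollary 6.** *Theorems 4 and 5 and the identity $\Psi_k=\frac12\nabla J_k$ remain valid with $H=(-2,1)\times(0,\infty)$. Here Theorem 5(b) and (3) are restricted to $x$ below the upper endpoint of the distribution, and (3) to $\gamma\ne0$.*

For $\gamma\le-1/2$, the map $\theta\mapsto S_\theta(x)$ fails to be twice continuously differentiable where $x$ is the endpoint. The second-order conditions mentioned in the introduction are thus unavailable in this range.

## 4. Conclusion

The limit theory of the $L_2$-MDE for the GPD reduces to Lemma 1. That lemma gives the covariance matrix, and the continuity of $U_\theta$ takes the place of a separate verification of regularity conditions. Like the original theorem, our results concern iid samples from an exact GPD. They do not address threshold bias or serial dependence.

## A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Put $w(u)=e^{\gamma u}(u,1)^\top$ and $Q_\theta(t)=\sigma\int_0^te^{\gamma u}\,\mathrm du$, so that $S_\theta(Q_\theta(t))=e^{-t}$. Differentiating this identity in $\theta$ and in $t$ gives $\dot S_\theta(Q_\theta)=-S_\theta'(Q_\theta)\nabla_\theta Q_\theta$ and $S_\theta'(Q_\theta)Q_\theta'=-e^{-t}$. Hence
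$$
\dot S_\theta(Q_\theta(t))\,Q_\theta'(t)=e^{-t}D\int_0^tw(u)\,\mathrm du,\qquad Q_\theta'(t)=\sigma e^{\gamma t}.\tag{4}
$$
All entries are nonnegative, so Tonelli's theorem justifies the interchanges below.

For $u,v>0$, write $a=e^{-\min(u,v)}$ and $b=e^{-\max(u,v)}$. Suppose that $\alpha=i+j-2\gamma$ and $\beta=j-\gamma$ are positive. The coordinates $s=\min(u,v)$ and $t=|u-v|$ give
$$
\iint w(u)w(v)^\top a^ib^j\,\mathrm du\,\mathrm dv=\iint\begin{pmatrix}2s(s+t)&2s+t\\2s+t&2\end{pmatrix}e^{-\alpha s-\beta t}\,\mathrm ds\,\mathrm dt=M(\alpha,\beta),\tag{5}
$$
where double integrals extend over $(0,\infty)^2$.

Now substitute $x=Q_\theta(t)$ in the definition of $U_\theta$. By (4),
$$
U_\theta=\frac1\sigma D\Big[\iint w(u)w(v)^\top\int_{\max(u,v)}^\infty e^{-(2+\gamma)t}\,\mathrm dt\,\mathrm du\,\mathrm dv\Big]D .
$$
The inner integral is $b^{2+\gamma}/(2+\gamma)$, so (5) gives the formula for $U_\theta$. This matrix is invertible because $\det M(p,2)=(16-p^2)/(2p)^4>0$.

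The same substitution gives
$$
\int_0^Z\dot S_\theta(x)\,\mathrm dx=D\int_0^\infty w(u)\,(e^{-u}-W)_+\,\mathrm du,
$$
where $W=S_\theta(Z)$ is uniform on $(0,1)$. Since
$$
\operatorname{Cov}\big((a-W)_+,(b-W)_+\big)=\int_0^b(a-s)(b-s)\,\mathrm ds-\frac{a^2}2\cdot\frac{b^2}2=\frac{ab^2}2-\frac{b^3}6-\frac{a^2b^2}4,
$$
applying (5) to each term gives the formula for $V_\theta$. ∎

**Proof of Lemma 2.** Let $\theta_n\to\theta$, $f_n=\dot S_{\theta_n}$ and $f=\dot S_\theta$. Then $f_n\to f$ pointwise, and Lemma 1 gives $\|f_n\|^2=\operatorname{tr}U_{\theta_n}\to\operatorname{tr}U_\theta=\|f\|^2<\infty$. Fatou's lemma, applied to $2|f_n|^2+2|f|^2-|f_n-f|^2\ge0$, yields
$$
4\|f\|^2\le4\|f\|^2-\limsup_n\|f_n-f\|^2 .
$$
This is the first claim. By the fundamental theorem of calculus and Minkowski's inequality,
$$
\|S_{\theta+h}-S_\theta-h^\top\dot S_\theta\|\le|h|\int_0^1\|\dot S_{\theta+sh}-\dot S_\theta\|\,\mathrm ds=o(|h|).\qquad∎
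$$

**Proof of Lemma 3.** By Lemma 2 and the chain rule in $L_2$, we have $\Psi_k=\frac12\nabla J_k$. By linearity, $\Psi_k(\theta)$ is the average of $\langle\dot S_\theta,S_\theta-\mathbf 1_{[0,z)}\rangle$ over $z=Z_1,\dots,Z_k$. Again by Lemma 2, this inner product is the gradient of
$$
\frac12\|S_\theta\|^2-\int_0^zS_\theta(x)\,\mathrm dx=\frac\sigma{2(2-\gamma)}+\frac{(\sigma+\gamma z)S_\theta(z)-\sigma}{1-\gamma}.
$$
Differentiating the right-hand side with the help of (1) gives $\psi(z,\theta)$. ∎

**Proof of Theorem 4.** Put $\Delta_k=\sqrt k(\hat S_k-S_0)$. Since $k\hat S_k(x)$ is binomial,
$$
\mathbb E\|\Delta_k\|^2=\int_0^\infty S_0(1-S_0)\,\mathrm dx\le\frac{\sigma_0}{1-\gamma_0},\qquad\text{so}\qquad\|\Delta_k\|=O_{\mathbb P}(1).\tag{6}
$$
Thus $J_k(\theta_0)=o_{\mathbb P}(1)$, and
$$
\|S_{\hat\theta_k}-S_0\|\le J_k(\hat\theta_k)^{1/2}+J_k(\theta_0)^{1/2}=o_{\mathbb P}(1).
$$
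The map $\theta\mapsto S_\theta\in L_2$ is continuous by Lemma 2. It is injective because the reciprocal hazard rate $\sigma+\gamma x$ determines $\theta$. Its restriction to the compact set $\Theta$ therefore has a continuous inverse, and both claims follow by continuous mapping. ∎

**Proof of Theorem 5.** Put $h_k=\sqrt k(\hat\theta_k-\theta_0)$. By consistency and Lemma 2,
$$
\|\dot S_{\hat\theta_k}-\dot S_0\|=o_{\mathbb P}(1),\qquad\big\|\sqrt k(S_{\hat\theta_k}-S_0)-h_k^\top\dot S_0\big\|=o_{\mathbb P}(1)\,|h_k| .
$$
Together with (6) and the Cauchy–Schwarz inequality, this gives
$$
\begin{aligned}
o_{\mathbb P}(1)=\sqrt k\,\Psi_k(\hat\theta_k)&=\big\langle\dot S_{\hat\theta_k},\sqrt k(S_{\hat\theta_k}-S_0)-\Delta_k\big\rangle\\
&=U_{\theta_0}h_k-\langle\dot S_0,\Delta_k\rangle+o_{\mathbb P}(1)\,(1+|h_k|).
\end{aligned}\tag{7}
$$
By the central limit theorem and Lemma 1,
$$
\langle\dot S_0,\Delta_k\rangle=\frac1{\sqrt k}\sum_{j=1}^k\Big(\int_0^{Z_j}\dot S_0\,\mathrm dx-\mathbb E\int_0^{Z_j}\dot S_0\,\mathrm dx\Big)\xrightarrow{\ \mathcal D\ }\mathcal N_2(0,V_{\theta_0}).
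$$
Since $U_{\theta_0}$ is invertible, (7) implies $(1-o_{\mathbb P}(1))|h_k|\le O_{\mathbb P}(1)$, and hence $h_k=O_{\mathbb P}(1)$. Inserting this into (7) gives
$$
h_k=U_{\theta_0}^{-1}\langle\dot S_0,\Delta_k\rangle+o_{\mathbb P}(1),
$$
which proves (a). For fixed $x$, differentiability of $\theta\mapsto S_\theta(x)$ gives $\sqrt k(S_{\hat\theta_k}(x)-S_0(x))=\dot S_0(x)^\top h_k+o_{\mathbb P}(1)$, which proves (b). Part (c) follows by multiplying the matrices of Lemma 1, as carried out in Appendix B. ∎

**Proof of Corollary 6.** The function $Q_\theta$ maps $[0,\infty)$ onto $\{x\ge0:\sigma+\gamma x>0\}$, and both $2+\gamma$ and $16-p^2$ remain positive. The proof of Lemma 1 is therefore unchanged.

In the proof of Lemma 2, $f_n(x)\to f(x)$ holds except possibly at the endpoint, which suffices for Fatou's lemma. For fixed $x$, the map $s\mapsto S_{\theta+sh}(x)$ is continuous on $[0,1]$. Since $\sigma+\gamma x$ is affine in $\theta$, this map has the continuous derivative $h^\top\dot S_{\theta+sh}(x)$ away from at most one value of $s$. The derivative is integrable in $s$ for almost every $x$, because $\int_0^1\|\dot S_{\theta+sh}\|^2\,\mathrm ds<\infty$. Hence the fundamental theorem of calculus applies for almost every $x$, and Lemma 2 holds.

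The remaining arguments are unchanged, as (1) is valid whenever $\gamma\ne0$ and $\sigma+\gamma x>0$. ∎

## B. Covariance Calculations

**Proof of (2).** By Lemma 1, $\Sigma_{(\gamma,\sigma)}=\operatorname{diag}(1,\sigma)\,\Sigma_{(\gamma,1)}\operatorname{diag}(1,\sigma)$, so we may take $\sigma=1$. Note that $q=p+1$, $r=2p-1$ and $6-\gamma=p+4$. Lemma 1 gives
$$
U^{-1}=\begin{pmatrix}16p^3/(p+4)&-4p^2\\-4p^2&8p\end{pmatrix}=4\Lambda A,
$$
where the $i$-th row of $A$ is $c_i\,(p,-1)-(p^2,0)$, with $c_1=p+4$ and $c_2=2p$. Thus $\Sigma=\frac{4}{3q^2r^3}\Lambda R\Lambda$ with $R=12q^2r^3AVA^\top$. The entries of $V$ are
$$
\begin{aligned}
V_{11}&=\frac{4p-1}{p^2r^3}-\frac{4p+1}{3q^2r^3}-\frac1{4p^4},\\
V_{12}&=\frac{4p-1}{2p^2r^2}-\frac{4p+1}{6q^2r^2}-\frac1{4p^3},\\
V_{22}&=\frac1{pr}-\frac1{3qr}-\frac1{4p^2}.
\end{aligned}
$$
Put
$$
\begin{aligned}
N&=3q^2(4p-1)-p^2(4p+1)=8p^3+20p^2+6p-3,\\
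K&=4p^2N-3q^2r^3=8p^5+68p^4+54p^3-9p^2-12p+3 .
\end{aligned}
$$
The three combinations that occur in $AVA^\top$ are
$$
p^4V_{11}=\frac K{12q^2r^3},\qquad p^2(pV_{11}-V_{12})=\frac{2N}{12q^2r^3},
$$
$$
p^2V_{11}-2pV_{12}+V_{22}=\frac1{r^3}-\frac{3p^2-2p+1}{3q^2r^3}=\frac{8(4p+1)}{12q^2r^3}.
$$
Therefore $R_{ij}=K-2N(c_i+c_j)+8(4p+1)c_ic_j$, that is,
$$
\begin{aligned}
R_{11}&=8p^5+36p^4-122p^3-89p^2+480p+179,\\
R_{12}&=8p^5+20p^4-66p^3+67p^2+22p+27,\\
R_{22}&=8p^5+4p^4+22p^3-25p^2+12p+3 .
\end{aligned}
$$
Substituting $p=2-\gamma$ gives the polynomials of Theorem 5(c). ∎

**Proof of (3).** Let $e_1=(1,0)^\top$ and $m=\big(p^2,\gamma(6-\gamma)\big)^\top$. By (1),
$$
\Lambda\dot S_\theta(x)=\frac{S_\theta(x)}{(6-\gamma)\gamma^2(\sigma+\gamma x)}\,\big(p^2y\,e_1-\gamma x\,m\big).
$$
With $\tilde B=387-724\gamma+506\gamma^2-152\gamma^3+16\gamma^4$, multiplication gives
$$
Rm=2(2+\gamma)\begin{pmatrix}B\\ \tilde B\end{pmatrix},\qquad m^\top\begin{pmatrix}B\\ \tilde B\end{pmatrix}=2(2+\gamma)C .
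$$
The quadratic form of $R$ at $p^2y\,e_1-\gamma x\,m$ is therefore
$$
p^4R_{11}y^2-4\gamma(2+\gamma)p^2Bxy+4\gamma^2(2+\gamma)^2Cx^2 .
$$
This is the square bracket in (3), and (2) supplies the remaining factor. ∎
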